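\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,booktabs,indentfirst}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}
\begin{center}\LARGE\bfseries First-Order Preference Liftings That Preserve Total Preorders Are Lexicographic on Them\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} A lifting scheme turns a preference between possible worlds into a preference between sets of worlds. Chang's common-test form is a syntactic condition that is sufficient, but not necessary, for a first-order scheme to preserve preorders. This paper asks which first-order schemes preserve \emph{total} preorders, and gives an exact syntactic answer. We prove that a first-order scheme sends every total preorder, finite or infinite, to a total preorder if and only if it agrees on total preorders with a finite lexicographic list of common tests. Each test compares two initial segments, defined separately from the two sets. We then prove that such a scheme has a common-test form on total preorders exactly when it has a real-valued utility on each countable one, and that this property is decidable. Finally, every such scheme ties a fixed positive proportion of the pairs of subsets of a large finite chain. The representation therefore fails if totality is required only on finite chains.

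\noindent\textbf{Keywords:} preference lifting; common-test form; lexicographic order; preservation theorem; utility

\section{Introduction}

\subsection{Overview}

A preference between propositions is usually derived from a preference $\leq$ between the worlds at which they are true. The rule used in the derivation is called a lifting scheme. Chang~\cite{chang} studies the schemes defined by a first-order sentence $\theta(A,B)$ about $\leq$ and two sets of worlds. A scheme preserves preorders if it can be written in the \emph{common-test form}
\[
\bigwedge_{i=1}^{k}\forall\bar z_i\,\bigl(\eta_i(A,\bar z_i)\rightarrow\eta_i(B,\bar z_i)\bigr),\tag{CT}
\]
and it is noted in~\cite{chang} that the converse fails. In decision theory one commonly asks for more than a preorder: any two alternatives should be comparable. We call a total preorder a \emph{ranking}, and ask which first-order schemes turn every ranking of worlds into a ranking of sets.

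Suppose that a physician ranks the possible outcomes of an illness and has to compare two treatments, each given by its set of possible outcomes. She may look at how far up each set reaches, or at how far down. She may also use one of these criteria to break the ties left by the other. In each case she first reduces a treatment to a few positions on her scale, and then compares positions in a fixed order of priority. A first-order sentence need not proceed in this way, since it can examine how the two sets interleave. The Leximax rule, for instance, looks for the best outcome on which they differ. But Leximax cannot compare the even numbers with the odd numbers.

We show that the physician's procedure is the only one that always yields a ranking. Every ranking-preserving first-order scheme assigns to each set finitely many first-order definable initial segments of the ranking, and compares these lexicographically, each by inclusion or by reverse inclusion (Corollary 3.10). Conversely, every such list defines a ranking-preserving scheme. The representation also determines how far (CT) reaches. A ranking-preserving first-order scheme has a common-test form on rankings if and only if it has a utility function on every countable ranking (Theorem 4.1).

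Section 2 defines the lexicographic form. Section 3 proves the representation theorem, for an arbitrary elementary class of rankings with unary predicates. Section 4 treats common tests, utility, decidability, and finite chains.

\subsection{Related Work}

In the theory of ranking sets~\cite{bbp}, rules based on extreme outcomes are derived from axioms such as dominance and independence; see~\cite{kp,bpx}. Lexicographic rules also arise when a given family of preferences is combined subject to independence conditions~\cite{fishburn,ars}. We assume no dominance or independence axiom, and no criteria are given in advance. The criteria have to be extracted from the defining sentence.

Several kinds of definable orders are known to be lexicographic. Harrington, Marker and Shelah~\cite{hms} embed each Borel linear order in a lexicographic power $2^\alpha$, with $\alpha$ a countable ordinal. We borrow their plan of collecting all monotone maps of a certain kind and showing that these determine indifference. Their theorem supplies neither first-order criteria nor a finite list. Orders on finite tuples of elements are treated in~\cite{ram} for o-minimal expansions of groups and in~\cite{pz} for Presburger arithmetic.

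The closest result is due to Boja\'nczyk, Kiefer and Lhote~\cite{bkl}. They prove that a first-order linear order on $k$-tuples of positions in finite words can be enumerated by nested loops. Our Lemma 3.4 is a counterpart of their Domination Lemma, with a different proof. The present theorem concerns arbitrary subsets of arbitrary rankings, and it includes tuples of positions as a special case. Two difficulties are new. It is not clear beforehand that finitely many positions determine the rank of a set. Moreover, a first-order criterion cannot quantify over the objects being ranked.

Our tools come from the model theory of coloured orders. The regions and the splicing of automorphisms used below belong to the line of work begun by Rubin~\cite{rubin,tmi}, and the lattice operations on automorphisms are classical~\cite{holland}. Table 1.1 lists some schemes in the form that we obtain. In it, $\dn X$ is the downward closure of $X$, $lb(X)$ is its set of strict lower bounds, and $t_i(X)$ is the set of $z$ such that $z\leq x$ for at least $i$ members $x$ of $X$. The rows for Minmax and Maxmin extend these rules to sets without extreme elements.

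\begin{center}\small
\begin{tabular}{ll}
\toprule
Lifting scheme & Segments compared by inclusion, in order of priority\\
\midrule
AE (Hoare type) & $\dn X$\\
AE* (Smyth type) & $lb(X)$\\
Minmax & $\dn X,\ lb(X)$\\
Maxmin & $lb(X),\ \dn X$\\
Best $n$ worlds & $t_1(X),\dots,t_n(X)$\\
\bottomrule
\end{tabular}

\medskip Table 1.1: Some Ranking-Preserving Lifting Schemes
\end{center}

\section{Syntax and Semantics}

This section introduces the lexicographic common-test form and states the model-theoretic facts that we use.

\subsection{Syntax}

Let $L$ be a first-order language with equality, a binary symbol $\leq$, and at most countably many unary predicates, called \emph{colours}. We write $L(X)$ and $L(A,B)$ for its extensions by further unary predicates. Formulas have no parameters unless we say otherwise.

\textbf{Definition 2.1:} A \emph{cut term} is an $L(X)$-formula
\[c(X,z):=\exists y\,(z\leq y\wedge\eta(X,y)).\]
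We write $c(X)$ for $\{z\mid c(X,z)\}$, and put $c^{+}:=c$ and $c^{-}:=\neg c$. A \emph{criterion} is a pair $(c,\varepsilon)$ with $\varepsilon\in\{+,-\}$. A list of criteria $(c_1,\varepsilon_1),\dots,(c_n,\varepsilon_n)$ determines the sentence
\[
\bigwedge_{i=1}^{n}\Bigl(\bigwedge_{j<i}c_j(A)=c_j(B)\ \rightarrow\ \forall z\,\bigl(c_i^{\varepsilon_i}(A,z)\rightarrow c_i^{\varepsilon_i}(B,z)\bigr)\Bigr).\tag{LCT}
\]
Such a sentence is in \textbf{lexicographic common-test form}.

\subsection{Semantics}

A \emph{coloured ranking} is an $L$-structure $M$ with nonempty domain $W$ in which $\leq$ is a total preorder. Its \emph{levels} are the classes of mutually tied worlds. A \emph{cut} is a downward closed subset of $W$, possibly $\varnothing$ or $W$.

The cuts form a chain under inclusion. Hence (LCT) always defines a total preorder on sets: it compares the tuples $(c_1(A),\dots,c_n(A))$ and $(c_1(B),\dots,c_n(B))$ lexicographically, reversing the order in the coordinates with sign $-$. Every cut definable in $(M,A)$ is the value $c(A)$ of a cut term. Every $L(X)$-sentence may be regarded as a cut term, with value $W$ or $\varnothing$.

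\textbf{Definition 2.2:} A \emph{first-order lifting scheme} is given by a sentence $\theta(A,B)$ without colours, which is read on nonempty sets as ``$B$ is at least as good as $A$''. It is \emph{ranking-preserving} if it defines a total preorder on the nonempty subsets of every ranking, finite or infinite.

By a \emph{special} structure we mean one that is finite, or is special of cardinality $\beth_{\omega_1}$. All languages are countable. We need only the following standard facts~\cite[\S5.1]{ck},~\cite[\S10.4]{hodges}.

\begin{itemize}
\item[(S1)] Every consistent theory has a special model. Elementarily equivalent special structures are isomorphic.
\item[(S2)] Special structures are $\aleph_1$-saturated. Their reducts, definitional expansions, and expansions by countably many constants are special. In particular, finite tuples of the same type are conjugate under an automorphism.
\item[(S3)] Let $M$ be special and let $\Gamma$ be a theory in a larger language. If $M$ satisfies all consequences of $\Gamma$ in the language of $M$, then $M$ has a special expansion satisfying $\Gamma$.
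\end{itemize}

Fact (S3) follows from the other two by taking a special model of $\Th(M)\cup\Gamma$.

\section{Lexicographic Representation}

In this section, $T$ is an $L$-theory whose models are coloured rankings, and $\theta(A,B)$ is an $L(A,B)$-sentence that defines a total preorder $\preceq$ on all subsets of each model of $T$. We write $\prec$ for its strict part and $\approx$ for indifference. These assumptions persist when colours are added. Automorphisms of a model preserve $\preceq$.

We first study automorphisms. We then show that there is always a nonconstant criterion with which a comparison can begin, and finally obtain a finite list by compactness.

\subsection{Automorphisms of Rankings}

Let $M$ be a special model of $T$, and let $G=\Aut(M)$. For $f,g\in G$, define $(f\vee g)(x)$ to be $f(x)$ if $f(x)>g(x)$, and $g(x)$ otherwise. Define $(f\wedge g)(x)$ to be $f(x)$ if $f(x)<g(x)$, and $g(x)$ otherwise.

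\textbf{Lemma 3.1 (Splicing):}
\begin{itemize}
\item[(a)] Partition $W$ into convex sets $I$, and choose $g_I\in G$ with $g_II=I$. The union of the maps $g_I|_I$ is in $G$.
\item[(b)] The maps $f\vee g$ and $f\wedge g$ are in $G$. They send a cut $a$ to $fa\cup ga$ and $fa\cap ga$, respectively.
\item[(c)] If $g\in G$ maps each level to itself, then $gA\approx A$ for all $A\subseteq W$.
\end{itemize}

\textbf{Proof:} Part (a) is immediate. For (b), the pointwise maximum and minimum of two automorphisms of the chain of levels are again automorphisms of that chain, and they act on cuts as stated. On each level, $f\vee g$ and $f\wedge g$ agree with $f$ or with $g$. They are therefore bijective and preserve colours.

For (c), every finite or infinite cycle is a product of two reflections. Each cycle of $g$ consists of tied worlds with the same colours. Thus $g=st$ with $s,t\in G$ and $s^2=t^2=1$. For any set $B$, applying $s$ shows that $B\preceq sB$ if and only if $sB\preceq B$. By totality $sB\approx B$, and likewise for $t$. \eop

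Two worlds lie in the same \emph{region} of $M$ if they belong to the same definable cuts. Regions are convex and $G$-invariant. A region is \emph{wide} if it has more than one level. A cut \emph{splits} a region if it contains some but not all of its worlds. A cut splits at most one region, and this region is wide.

\textbf{Lemma 3.2:} Let $Z$ be a region. For all $x,y\in Z$ there is $g\in G$ with $gx\geq y$. Consequently, a wide region has no top level, and a cut that splits a region is moved by some automorphism.

\textbf{Proof:} Otherwise all realizations of $\tp(x)$ are strictly below $y$. By saturation, the same holds for some formula in $\tp(x)$. The downward closure of this formula separates $x$ from $y$, a contradiction. If $x<y$ and $gx\geq y$, then $gy>y$, and $g$ moves every cut that contains $x$ but not $y$. \eop

We say that a world $b$ \emph{reaches} $x$ if $b\geq x$, and that a cut reaches $x$ if it contains $x$.

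\textbf{Lemma 3.3:} Let $\bar a$ be a finite tuple of worlds or cuts such that $(M,\bar a)$ is special. Let $K\leq G$ be its stabilizer, and let $Z$ be a wide region of $M$. There is $x\in Z$ with the following properties.
\begin{itemize}
\item[(a)] The orbit $Kx$ is cofinal in $Z$.
\item[(b)] Let $\bar b$ be a finite tuple of worlds of $Z$ or of cuts splitting $Z$, and let $f\in G$. If all entries of $\bar b$ and $f\bar b$ reach $x$, then $f\bar b=h\bar b$ for some $h\in K$.
\end{itemize}

\textbf{Proof:} Regard $(M,\bar a)$ as a coloured ranking, naming worlds by singleton colours. By saturation, choose $x\in Z$ outside every cut that is definable in $(M,\bar a)$ and does not include $Z$. All $y\geq x$ in $Z$ then lie in the same region of $(M,\bar a)$. Lemma 3.2 gives (a).

For (b), choose $k\in K$ such that no entry of $\bar b$ or $f\bar b$ reaches $kx$. For each entry $b$ of $\bar b$, both $kb$ and $kfb$ reach $kx$. Hence $k^{-1}b<fb<kb$, where $<$ means proper inclusion for cuts. The automorphism $h=(f\vee k^{-1})\wedge k$ therefore sends $\bar b$ to $f\bar b$. Since $k$ fixes $\bar a$, so does $h$: for cuts use Lemma 3.1(b), and for worlds use the convention on ties in the definition of $\wedge$. \eop

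\textbf{Lemma 3.4 (Domination):} Let $\bar a$ be a finite tuple of cuts such that $(M,\bar a)$ is special, and let $K$ be its stabilizer. Let $P$ be a submonoid of $G$ with $K\subseteq P\neq G$. Then some entry $a$ of $\bar a$ splits a region $Z$, and there is $x\in Z$ such that
\[x\notin ga\ \text{ for all }g\in P,\qquad\text{or}\qquad x\notin ga\ \text{ for all }g\in P^{-1}.\]

\textbf{Proof:} Let $Z_1,\dots,Z_m$ be the regions split by entries of $\bar a$. Let $\bar a_j$ consist of the entries that split $Z_j$, and let $a_j$ be the smallest of them. Choose $x_j\in Z_j$ by Lemma 3.3. If the conclusion fails, there are $p_j,q_j\in P$ such that $p_ja_j$ and $q_j^{-1}a_j$ both contain $x_j$. We show that $P=G$.

First, every $g\in G$ agrees on $Z_j$ with an element of $Kp_jKq_jK$. Choose $k\in K$ with $kx_j\geq g^{-1}x_j$. All entries of $p_j\bar a_j$ and $gkq_j^{-1}\bar a_j$ reach $x_j$, so there is $k'\in K$ with
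\[k'p_j\bar a_j=gkq_j^{-1}\bar a_j.\]
Let $k''$ agree with $(k'p_j)^{-1}gkq_j^{-1}$ on $Z_j$ and with the identity elsewhere. Then $k''\in K$, and $g$ agrees with $k'p_jk''q_jk^{-1}$ on $Z_j$.

Next, put
\[D=Kp_1Kq_1Kp_2Kq_2K\cdots Kp_mKq_mK\subseteq P,\]
and fix $g\in G$. For each $j$, the set $D$ includes $uKp_jKq_jKv$ for some $u,v\in G$. Applying the first step to $u^{-1}gv^{-1}$ gives $d_j\in D$ that agrees with $g$ on $Z_j$. Now $K$ is closed under splicing along regions. Splicing the corresponding $K$-factors of $d_1,\dots,d_m$ gives one element $d\in D$ that agrees with $g$ on every $Z_j$. Then $d^{-1}g\in K$, and hence $g\in P$. \eop

\subsection{Leading Terms}

The first step is to show that finitely many cuts determine the rank of a set.

\textbf{Lemma 3.5 (Finite Determination):} There is a finite tuple $\bar c$ of cut terms such that $\bar c(A)=\bar c(B)$ implies $A\approx B$ in every model of $T$.

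\textbf{Proof:} By compactness, it suffices to prove $A\approx B$ when $c(A)=c(B)$ for all cut terms $c$. We may assume that the structure, with $A$ and $B$ included, is special. Add each cut $c(A)$ to the underlying ranking as a new colour, and call the result $M$. Then $M$ and $(M,A)$ have the same definable cuts, and so the same regions. Sentences count as cut terms, and each new colour has the same definition from $A$ as from $B$. Thus $(M,A)\equiv(M,B)$, and $B=gA$ for some $g\in G=\Aut(M)$.

Let $G_1$ consist of the automorphisms that are the identity outside the wide regions. By splicing, $g=g_0g_1$, where $g_1\in G_1$ and $g_0$ maps each level to itself. By Lemma 3.1(c), it remains to prove $g_1A\approx A$. Let $H$ be the stabilizer of $A$ in $G_1$. We claim that for all $k_1,k_2\in G_1$ and every finite tuple $\bar z$ of worlds, there are $k\in G_1$ and $h\in H$ with
\begin{equation}
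k\bar z=k_1\bar z\qquad\text{and}\qquad h^{-1}kh\bar z=k_2\bar z.\label{mix}
\end{equation}

By splicing, we may assume that $\bar z$ lies in one wide region $Z$. Apply Lemma 3.3 to $\bar z$ to obtain $x\in Z$. By Lemma 3.2 for $(M,A)$, there is $h\in H$ such that all entries of $h\bar z$ reach $x$ and all entries of $hk_2\bar z$ reach $k_1x$. Lemma 3.3(b) gives an automorphism $f$ that fixes $\bar z$ and sends $h\bar z$ to $k_1^{-1}hk_2\bar z$. We may take $f$ to be the identity outside $Z$. Then $k=k_1f$ satisfies \eqref{mix}.

By closing off in $\omega$ steps, choose a countable elementary substructure $N$ of $(M,A,g_1A)$ and a countable group $\Gamma\leq G_1$ with the following properties. The group $\Gamma$ contains $g_1$ and leaves $N$ invariant. It also contains witnesses $k,h$ of \eqref{mix} for all $k_1,k_2\in\Gamma$ and all $\bar z$ in $N$. Let $\overline\Gamma$ be the closure of the image of $\Gamma$ in the symmetric group of $N$, under pointwise convergence. This is a Polish group of automorphisms of the coloured ranking $N$. Write $A_N=A\cap N$, and put
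\[S=\{k\in\overline\Gamma\mid A_N\preceq kA_N\text{ in }N\}.\]

The set $S$ is Borel, since $\theta$ is first-order. It is invariant under conjugation by $\Gamma\cap H$. By \eqref{mix}, each nonempty open subset of $\overline\Gamma$ has a $(\Gamma\cap H)$-conjugate meeting any other given nonempty open subset. Under this condition, the topological zero--one law says that every invariant Borel set is meagre or comeagre~\cite[Theorem 8.46]{kechris}. Totality gives $S\cup S^{-1}=\overline\Gamma$, so $S$ is comeagre. Hence the subgroup
\[S\cap S^{-1}=\{k\in\overline\Gamma\mid kA_N\approx A_N\}\]
is comeagre. It meets each of its cosets, and so equals $\overline\Gamma$. In particular $g_1A_N\approx A_N$. By elementarity, $g_1A\approx A$. \eop

The cuts in Lemma 3.5 need not vary monotonically with the rank of a set. We now look for cuts that do. Let $\Sigma\supseteq T$ be a set of $L(X)$-sentences. In the following definitions, $A$ and $B$ range over sets that satisfy $\Sigma$ in a common, arbitrary model.

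We call $\Sigma$ \emph{trivial} if always $A\approx B$. A cut term $c$ is \emph{constant} on $\Sigma$ if always $c(A)=c(B)$. It is \emph{monotone} on $\Sigma$ if $A\preceq B$ implies $c(A)\subseteq c(B)$, and \emph{antitone} if $A\preceq B$ implies $c(A)\supseteq c(B)$. A \textbf{leading term} for $\Sigma$ is a cut term that is monotone or antitone on $\Sigma$, but not constant on $\Sigma$.

\textbf{Lemma 3.6:} Every nontrivial complete $L(X)$-theory $p\supseteq T$ has a leading term.

\textbf{Proof:} Let $(M,A)$ be a special model of $p$, and let $G=\Aut(M)$. By (S3) and (S1),
\begin{equation}
\text{if $A',B'$ satisfy $p$ in $M'$, then $(M',A',B')\equiv(M,A,gA)$ for some $g\in G$.}\label{pairs}
\end{equation}
Let $\bar a=\bar c(A)$, with $\bar c$ as in Lemma 3.5. The submonoid $P=\{g\in G\mid gA\preceq A\}$ contains the stabilizer of $\bar a$. It is proper, by \eqref{pairs} and nontriviality. Apply Lemma 3.4. Reversing $\preceq$ exchanges $P$ with $P^{-1}$, so we may assume that the first alternative holds. Thus an entry $a=c(A)$ of $\bar a$ splits a region $Z$, and the cut
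\[d=\bigcup_{g\in P}ga\]
omits some $x\in Z$. We have $a\subseteq d$, and $gd\subseteq d$ for every $g\in P$.

By \eqref{pairs} and Lemma 3.2, it suffices to find a cut $e$, definable in $(M,\bar a)$, that splits $Z$ and satisfies $ge\subseteq e$ for every $g\in P$. If $d$ is definable in $(M,\bar a)$, take $e=d$. Assume that it is not.

First, we approximate $d$ from above. A world $z$ belongs to $d$ if and only if $(M,\bar a,z)$ has a special expansion by sets $A',B'$ satisfying $p$ such that
\[\bar c(A')=\bar a,\qquad B'\preceq A',\qquad z\in c(B').\]
For the forward direction, take $A'=A$ and $B'=gA$. For the converse, $B'=gA$ for some $g$ by (S1), and $A'\approx A$ by Lemma 3.5, so $g\in P$. By (S3), it follows that $d$ is an intersection of sets definable in $(M,\bar a)$. Replace each of these sets by the largest cut that it includes. We obtain definable cuts
\[d_0\supseteq d_1\supseteq\cdots,\qquad\bigcap_n d_n=d,\qquad d_n\neq d.\]
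Write $d_n=e_n(A)$, where $e_n$ is a cut term. Fix $n$ so large that $x\notin d_n$ and that every entry of $\bar a$ is either included in $d$ or includes $d_n$.

Next, there is $m\geq n$ such that $gd_m\subseteq d_n$ for all $g\in P$. Otherwise compactness gives sets $B'\preceq A'$ satisfying $p$ with $e_n(A')\subseteq e_m(B')$ for all $m$. By \eqref{pairs}, some $g\in P$ then satisfies $d_n\subseteq\bigcap_m gd_m=gd\subseteq d$, which is false.

Finally, we show that $e=d_m$ is as required. It splits $Z$. Suppose that $gd_m\supsetneq d_m$ for some $g\in P$. The cuts $g^id_m$, $i\in\mathbb Z$, then form an increasing sequence. For $i\geq0$ we have $g^id_m\subseteq d_n$ and $g^{-i}d_m\supseteq g^{-i}d\supseteq d$. Hence the $g$-invariant convex set
\[I=\bigcup_{i\in\mathbb Z}g^id_m\setminus\bigcap_{i\in\mathbb Z}g^id_m\]
is included in $d_n\setminus d$. Consider the automorphism that agrees with $g$ on $I$ and with the identity elsewhere. It fixes $\bar a$ by the choice of $n$, but it moves $d_m$. This is impossible, as $d_m$ is definable in $(M,\bar a)$. \eop

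We must now pass from one complete theory of $X$ to many. For the next two lemmas, let $M$ be a special model of $T$, and let $\Sigma\supseteq\Th(M)$ be a nontrivial set of $L(X)$-sentences. Let $F$ be the class of all $X\subseteq W$ such that $(M,X)$ is a special model of $\Sigma$. By (S3), $F$ has two members that are not indifferent.

\textbf{Lemma 3.7:} Some formula $\eta(X,\bar b)$, with parameters $\bar b$ from $W$, defines a nonempty proper upward closed subclass of $(F,\preceq)$.

\textbf{Proof:} Call a subclass of $F$ \emph{closed} if it is defined by countably many $L(X)$-formulas with parameters. Fact (S3) has two consequences.
\begin{itemize}
\item[(C1)] A countable family of closed classes with the finite intersection property has nonempty intersection.
\item[(C2)] If $C$ is closed, then so is $\up C=\{X\in F\mid Y\preceq X\text{ for some }Y\in C\}$. The same holds for $\dn C$, and with $\prec$ in place of $\preceq$.
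\end{itemize}
In (C2), the class is defined by those consequences of the stated conditions on $X$ and $Y$ that do not mention $Y$.

Suppose that the lemma fails. By (C1), a closed class with closed complement is defined by a single formula. So no nonempty proper upward closed class is closed and has closed complement. Call a nonempty closed $\preceq$-convex subclass of $F$ an \emph{interval}. We make two observations.

\emph{(i) No interval is a single indifference class of $F$.} For such an interval $J$, both $\up J$ and $\dn J$ would be closed with closed complements, by (C2). At least one of them would be proper.

\emph{(ii) If $C_0,C_1$ are nonempty closed classes and $X\prec Y$ for all $X\in C_0$, $Y\in C_1$, then some interval lies strictly between them.} The disjoint closed classes $\dn C_0$ and $\up C_1$ cannot cover $F$. Take $X$ outside both, and let $D$ be the class defined by the complete theory of $X$ over their parameters. Then $D$ avoids both classes, and so does the interval $\up D\cap\dn D$.

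Say that a closed class is \emph{dense} in an interval $J$ if it meets every interval included in $J$. We construct decreasing sequences of closed classes $D_n$ and intervals $J_n$, with $D_n$ dense in $J_n$. Start with $D_0=J_0=F$. At stage $n$ we treat one formula with parameters, defining a subclass $V$ of $F$. If $D_n\cap V$ is dense in $J_n$, put $D_{n+1}=D_n\cap V$ and $J_{n+1}=J_n$. Otherwise, choose an interval $J_{n+1}\subseteq J_n$ that avoids $D_n\cap V$, and put $D_{n+1}=D_n\setminus V$. This class is dense in $J_{n+1}$.

By dovetailing, we can treat every formula over the countable set $E$ of all parameters used in the construction. By (C1), $J=\bigcap_nJ_n$ is an interval and $C=\bigcap_nD_n$ is dense in it. The class $C$ is defined by a complete theory $p$ over $E$. Since $J$ is defined over $E$ and meets $C$, we have $C\subseteq J$.

By (i), applied to $\up C\cap\dn C$, the theory $p$ is nontrivial. Name the elements of $E$ by singleton colours. Lemma 3.6 gives a leading term $e$ for $p$. By (S3), $e$ takes two different values on $C$. Thus for some world $z$, both
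\[C_0=\{X\in C\mid z\notin e(X)\}\qquad\text{and}\qquad C_1=\{X\in C\mid z\in e(X)\}\]
are nonempty. As $e$ is monotone or antitone, one of these closed classes lies strictly below the other. By (ii), there is an interval strictly between them. It is included in $J$ and avoids $C$, contrary to density. \eop

\textbf{Lemma 3.8 (Leading Term Lemma):} $\Sigma$ has a leading term.

\textbf{Proof:} Let $\eta(X,\bar b)$ define the class $U$ given by Lemma 3.7, and choose $A\in F\setminus U$ and $B\in U$. By (S3) and compactness, there is $\psi_0(\bar z)\in\tp(\bar b)$ such that
\[\psi_0(\bar z)\wedge X\preceq Y\wedge\eta(X,\bar z)\ \rightarrow\ \eta(Y,\bar z)\]
holds in every model, for all $X,Y$ satisfying $\Sigma$. Let $\psi$ range over the formulas of $\tp(\bar b)$ that imply $\psi_0$. Define
\[
\begin{aligned}
s_\psi(X)&:=\exists\bar z\,(\psi(\bar z)\wedge\eta(X,\bar z)),\\
u_{\psi,i}(X)&:=\dn\{z_i\mid\psi(\bar z)\wedge\eta(X,\bar z)\},\\
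v_{\psi,i}(X)&:=\dn\{z_i\mid\psi(\bar z)\wedge\neg\eta(X,\bar z)\}.
\end{aligned}
\]
These are cut terms without parameters. The first two are monotone on $\Sigma$, and the third is antitone. We show that one of them is not constant.

For $g\in G=\Aut(M)$, the class $gU$ is defined by $\eta(X,g\bar b)$. These upward closed classes form a chain under inclusion. Put $P=\{g\mid gU\subseteq U\}$ and $a_i=\dn\{b_i\}$. If $k$ fixes $\bar a$, then it maps the level of each $b_i$ to itself. Let $k_0$ agree with $k$ on these levels and with the identity elsewhere. Then $kU=k_0U=U$ by Lemma 3.1(c). So the submonoid $P$ contains the stabilizer of $\bar a$.

Suppose that $P=G$. Then $\eta(A,\bar z)$ fails for every realization $\bar z$ of $\tp(\bar b)$. By saturation, some $s_\psi$ is false of $A$. It is true of $B$.

Suppose that $P\neq G$. Lemma 3.4 gives an index $i$ and a world $x$ in the region of $b_i$ such that $gb_i<x$ for all $g\in P$, or for all $g\in P^{-1}$. Choose $h\in G$ with $hb_i\geq x$.

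In the first case, $B\notin gU$ implies $gU\subseteq U$, and hence $gb_i<x$. By saturation of $(M,B)$, there is $\psi$ with $x\notin v_{\psi,i}(B)$. But $h\bar b$ witnesses $x\in v_{\psi,i}(hA)$.

In the second case, $A\in gU$ implies $U\subseteq gU$, and hence $gb_i<x$. By saturation of $(M,A)$, there is $\psi$ with $x\notin u_{\psi,i}(A)$. But $h\bar b$ witnesses $x\in u_{\psi,i}(hB)$. \eop

\subsection{Representation Theorem}

\textbf{Theorem 3.9 (Lexicographic Representation):} Let $T$ be a theory of coloured rankings. An $L(A,B)$-sentence defines a total preorder on the subsets of every model of $T$ if and only if it is equivalent, modulo $T$, to a sentence in LCT form.

\textbf{Proof:} Sufficiency was noted in Section 2.2. For necessity, call a finite list of criteria \emph{sound} if $A\preceq B$ implies its LCT sentence in every model of $T$. The empty list is sound, and a concatenation of sound lists is sound. Let $\mathcal C$ be the set of cut terms occurring in sound lists. We claim that, in every model of $T$,
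\begin{equation}
c(A)=c(B)\text{ for all }c\in\mathcal C\quad\Longrightarrow\quad A\approx B.\label{all}
\end{equation}

Suppose that $A,B$ form a counterexample. Expand the model by colours $P_c=c(A)$ for $c\in\mathcal C$. Let $\Sigma$ consist of the complete theory of this coloured ranking, together with the equations $P_c=c(X)$. Both $A$ and $B$ satisfy $\Sigma$, so it is nontrivial. By Lemma 3.8, it has a leading term $d$ in the expanded language. Let $\varepsilon$ be $+$ if $d$ is monotone, and $-$ if it is antitone.

By compactness, the monotonicity or antitonicity of $d$ follows from $T$, finitely many of the equations, and one sentence $\sigma\in\Sigma$ that does not mention $X$. Replacing $d$ by $\sigma\wedge d$, we may dispense with $\sigma$. Choose a sound list $\lambda$ containing every $c$ such that $P_c$ occurs in $d$ or in these equations. Let $d^*$ be obtained from $d$ by replacing each $P_c$ by $c(X)$.

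The list $\lambda$ followed by $(d^*,\varepsilon)$ is sound. Indeed, if $A'\preceq B'$ and the terms of $\lambda$ agree on $A'$ and $B'$, we can interpret the relevant $P_c$ by their common values and apply the property of $d$. Thus $d^*\in\mathcal C$. But then $\Sigma$ implies $d(X)=d^*(X)=P_{d^*}$, so $d$ is constant on $\Sigma$. This contradiction proves \eqref{all}.

By compactness and concatenation, there is one sound list whose terms agree on $A$ and $B$ only if $A\approx B$. If $B\prec A$, this list therefore puts $B$ strictly below $A$. By totality and soundness, its LCT sentence is equivalent to $A\preceq B$. \eop

\textbf{Corollary 3.10:} A first-order lifting scheme is ranking-preserving if and only if it agrees, on the nonempty subsets of every ranking, with a sentence in LCT form.

\textbf{Proof:} Extend a ranking-preserving scheme by placing $\varnothing$ strictly below every other set, and apply Theorem 3.9 to the theory of rankings. The converse is immediate. \eop

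A scheme is \emph{singleton-conservative} on rankings if $\{a\}\preceq\{b\}\Leftrightarrow a\leq b$ in every ranking; compare~\cite{chang}. This requirement constrains only the first criterion.

\textbf{Proposition 3.11:} A ranking-preserving first-order scheme is singleton-conservative on rankings if and only if it has an LCT form with $\varepsilon_1=+$ and $c_1(\{a\})=\dn\{a\}$ for every world $a$ of every ranking.

\textbf{Proof:} If the scheme is singleton-conservative, then $c(X)=\{z\mid\{z\}\preceq X\}$ is a monotone first-order cut with $c(\{a\})=\dn\{a\}$. Put $(c,+)$ in front of any list representing the scheme. Conversely, if $a<b$, the first criterion gives $\{a\}\prec\{b\}$. If $a$ and $b$ are tied, their transposition is an automorphism that fixes all cuts, so $\{a\}\approx\{b\}$. \eop

The proof of Theorem 3.9 is unchanged if $X$ stands for a finite tuple of sets. In particular, let a total preorder on $W^k$ be definable in a single coloured ranking $M$. Take $T=\Th(M)$, identify worlds with singletons, and put all other tuples of sets in one bottom class. It follows that the preorder is lexicographic in finitely many cuts definable from the tuple.

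\section{Common Tests and Utility}

In this section, we determine when the lexicographic list can be replaced by a plain conjunction of common tests. We then examine ranking-preserving schemes on finite chains. From now on there are no colours, and the sets compared are nonempty.

\subsection{Characterization of the Common-Test Form}

A \emph{utility} for a scheme on a given ranking is a real-valued function $u$ on sets such that $A\preceq B\Leftrightarrow u(A)\leq u(B)$. No definability or invariance is required of $u$. Fix an LCT form with terms $c_1,\dots,c_n$. A pair $(A,B)$ is \emph{decided at $i$} if $i$ is the least index with $c_i(A)\neq c_i(B)$.

\textbf{Theorem 4.1 (Common Tests and Utility):} For a ranking-preserving first-order scheme, the following are equivalent.
\begin{itemize}
\item[(a)] The scheme agrees on all rankings with a sentence in CT form.
\item[(b)] The scheme has a utility on every countable ranking.
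\item[(c)] In every countable ranking and for all $j<i\leq n$, only countably many cuts $c_j(A)$ arise from pairs $(A,B)$ decided at $i$.
\end{itemize}

\textbf{Proof:} (a)$\Rightarrow$(b): On a countable ranking, enumerate the instances $\eta_i(X,\bar z_i)$ of the tests as $\tau_0,\tau_1,\dots$. Let $u(A)$ be the sum of $2^{-m}$ over those $m$ for which $A$ passes $\tau_m$. Indifferent sets pass the same instances, and a strictly better set passes strictly more. By totality, $u$ is a utility.

(b)$\Rightarrow$(c): We use Debreu's argument~\cite{debreu}. For each tuple $(c_1(A),\dots,c_{i-1}(A))$ arising from a pair decided at $i$, choose one such pair. The open real intervals between $u(A)$ and $u(B)$ are nonempty and pairwise disjoint. Hence there are only countably many such tuples.

(c)$\Rightarrow$(a): We first find a finite set $\Phi$ of formulas $\varphi(z,\bar w)$ in the language $\{\leq\}$ with the following property. In every ranking, if $(A,B)$ is decided at $i$ and $j<i$, then $c_j(A)$ is defined by a member of $\Phi$ with suitable parameters. The argument is that of Kueker and Reyes~\cite{kueker,reyes}.

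If there is no such $\Phi$, compactness gives $j<i$ and a pair $(A,B)$ decided at $i$ such that $d=c_j(A)$ is not definable with parameters in $(W,\leq)$. We may take $(W,\leq,A,B)$ to be countable and recursively saturated; its reduct $(W,\leq)$ is then homogeneous~\cite[\S2.4]{ck}. Fix a finite tuple $\bar w$. Consider the conditions that $x\in d$, that $y\notin d$, and that $x,y$ satisfy the same $\{\leq\}$-formulas over $\bar w$. They form a recursive set, which is finitely satisfiable because $d$ is not definable over $\bar w$. So they are realized, and some automorphism of $(W,\leq)$ fixes $\bar w$ and moves $d$.

The stabilizer of $d$ is thus a closed subgroup with empty interior in the Polish group $\Aut(W,\leq)$. By the Baire category theorem, its index is uncountable. The pairs $(gA,gB)$ now contradict (c). Hence $\Phi$ exists. Taking downward closures, we may assume that every instance of a formula of $\Phi$ defines a cut.

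For each $i\leq n$ and each choice of $\varphi_1,\dots,\varphi_{i-1}\in\Phi$, form a test with variables $\bar w_1,\dots,\bar w_{i-1},z$. Writing $d_j$ for the cut defined by $\varphi_j(\cdot,\bar w_j)$, the test says
\[
(c_j(X))_{j<i}>_{\mathrm{lex}}(d_j)_{j<i}\quad\vee\quad\bigl((c_j(X))_{j<i}=(d_j)_{j<i}\ \wedge\ c_i^{\varepsilon_i}(X,z)\bigr),
\]
where $>_{\mathrm{lex}}$ uses the signs $\varepsilon_j$. These are finitely many first-order tests. If $A\preceq B$, then $B$ passes every instance that $A$ passes. If $B\prec A$, the pair is decided at some $i$. Choose $d_j=c_j(A)$ for $j<i$, and choose $z$ such that $c_i^{\varepsilon_i}(A,z)$ holds and $c_i^{\varepsilon_i}(B,z)$ fails. Then $A$ passes this instance and $B$ does not. \eop

For example, take the Minmax scheme of Table 1.1 on $\mathbb Q$. For each real $r>1$, the rational intervals $(0,r)$ and $(1,r)$ form a pair decided at $2$, and their common first cut determines $r$. So this scheme has no CT form. The restriction to sets with extreme elements, under which Minmax is treated in~\cite[Proposition 3.8]{chang}, excludes these pairs.

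Preservation of reflexivity and of transitivity are undecidable over arbitrary preorders~\cite[Theorem 3.5]{chang}. Over rankings, the results above combine with two classical theorems. The monadic second-order theory of $(\mathbb Q,<)$ is decidable~\cite{rabin}. Over countable linear orders, the quantifier ``there exist uncountably many sets'' can be effectively eliminated from monadic second-order formulas~\cite{bkr}.

\textbf{Corollary 4.2:} There is an algorithm that decides whether a first-order scheme is ranking-preserving. If it is, the algorithm computes an LCT form and decides whether the scheme has a CT form on rankings.

\textbf{Proof:} Two disjoint sets $W,S\subseteq\mathbb Q$, with $W\neq\varnothing$, define a ranking on $W$: put $y$ strictly below $x$ if $y<s<x$ for some $s\in S$. Every countable ranking arises in this way, up to isomorphism. To see this, order each level linearly, insert a separator after it, and embed the result in $\mathbb Q$.

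By the L\"owenheim--Skolem theorem and~\cite{rabin}, we can therefore decide whether a first-order sentence about a ranking and finitely many sets is valid. This decides preservation of rankings. It also lets us search for an equivalent LCT sentence, and the search terminates by Corollary 3.10. Finally, condition (c) of Theorem 4.1 is a monadic sentence about $\mathbb Q$ with the uncountability quantifier. It is decidable by~\cite{bkr} and~\cite{rabin}. \eop

\subsection{Finite Chains}

A chain with $m$ worlds has $m+1$ cuts. Thus a list of $n$ criteria produces at most $(m+1)^n$ indifference classes on it. The scheme ``best $n$ worlds'' of Table 1.1 separates all $\binom mn$ subsets of size $n$, and so it needs $n$ criteria. Hence no fixed length suffices in Corollary 3.10.

We can also locate many of the ties. Identify a subset of a finite chain with its characteristic word over $\{0,1\}$.

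\textbf{Proposition 4.3:} For every ranking-preserving first-order scheme there is a word $v$ such that $vxv\approx vyv$ for all words $x,y$ of equal length. Hence, on every chain with at least $2|v|$ worlds, a proportion of at least $2^{-4|v|}$ of all pairs of subsets are tied.

\textbf{Proof:} Let $k$ bound the quantifier ranks of the terms in an LCT form, and let $\equiv_k$ be equivalence of words up to quantifier rank $k$. The classes of $\equiv_k$ form a finite aperiodic monoid~\cite{straubing}. Let $u$ be a word whose class lies in its minimal ideal. Then $uwu\equiv_k u$ for every word $w$. Put $v=u1u$, and let $s<t$ be the positions of the two displayed letters $1$ in
\[vxv=u\,1\,uxu\,1\,u.\]

Whether a position belongs to the cut $c_i(vxv)$ depends only on its letter and on the $\equiv_k$-classes of the words to its left and right. At positions up to $s$, and at positions from $t$ on, these data do not depend on $x$. At both $s$ and $t$, the letter is $1$ and the words on either side are equivalent to $u$. So the cut contains $s$ if and only if it contains $t$. As it is downward closed, this also settles all positions between them. Therefore $c_i(vxv)=c_i(vyv)$ for every $i$. \eop

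Taking $x=10$ and $y=01$, we see that no ranking-preserving first-order scheme always rewards the replacement of a world by a strictly better one. Leximax does so on finite chains, where it is a first-order linear order on subsets. It follows that Leximax has no LCT form on finite chains, and that no ranking-preserving first-order scheme agrees with it on all of them. In particular, Theorem 3.9 is false for the class of finite chains, which is not elementary.

\section{Conclusion}

We have characterized the first-order lifting schemes that preserve total preorders. On total preorders they are exactly the finite lexicographic comparisons of definable cuts, and the list of criteria can be computed. Among these schemes, those with a common-test form on total preorders are exactly those with a utility on every countable one. For the logic of~\cite{chang}, this means that when worlds are ranked, a switch between ranking-preserving first-order schemes amounts to a change in a finite list of criteria.

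Two questions remain open here. Our proof uses compactness and gives no explicit bound on the number of criteria in terms of the quantifier rank of the scheme. It also depends on the worlds being totally preordered. We do not know whether a first-order scheme that yields a total preorder on sets over \emph{every} preorder is a finite lexicographic combination of common tests in several variables.

\end{document}
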